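# Privacy-preserving multicalibration with no minimum group size

Claude

*Autonomous unpublished manuscript*

## Abstract

Multicalibration algorithms exempt groups that are too small to check, yet still issue predictions to their members. We ask what it costs a differentially private post-processor to *abstain* instead, so that every group is calibrated among the people who receive a prediction. For $k$ groups, constant calibration error and a polynomially large sample, the group size needed to guarantee service is

$$\Theta\left(\frac1\epsilon\min\left\{k,\ \frac{\log k\cdot\log(1/\delta)}{\log\left(2+\log(1/\delta)/\log k\right)}\right\}\right).$$

This is $\log^2k/\epsilon$ for inverse-polynomial $\delta$ and $k/\epsilon$ for $\delta=0$. If only the labels need protection, $O(\log k/\epsilon+\log^2k)$ suffices even for $\delta=0$. The expensive step is deciding which groups are large enough.

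## 1 Introduction

A *multicalibrated* predictor [16] gives scores that can be read as probabilities within each of many overlapping groups. When it is learned from a sample, this promise covers only sufficiently large groups. Members of the other groups receive scores too, with no sign that the promise does not apply.

Fishman, Mugunthan and Tanzer [11] draw attention to the step that creates this exemption, the *size checker*. They observe that it reads the features of the training set, so an algorithm can protect labels and still leak through its size checks. They respond by adding noise to the checker. A set that fails the noisy check is still treated as calibrated.

We ask whether a private size checker can instead be used to *withhold* the predictions that it cannot vouch for. One pass over the groups is not enough. Refusing the members of one group shrinks the groups that overlap it, and these may then have to be refused in turn. What survives is the *core* of the population. A single training record can start or stop such a cascade, and may belong to all $k$ groups.

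We obtain three results:

- We give a private post-processor that is calibrated on every group it serves and that serves the entire core. Its size checker runs in expected polynomial time.
- We prove a matching lower bound against all private algorithms, from inverse-polynomial $\delta$ down to $\delta=0$. The $\log(1/\delta)$ overhead of individual privacy accounting, which has been removed for several other problems [13], cannot be removed here. We determine exactly how far it can be reduced.
- We separate label privacy from full privacy, the two notions contrasted in [11]. For $\delta=0$ the gap is polylogarithmic versus linear in $k$.

Section 2 gives definitions and earlier work. Section 3 presents the algorithm, Section 4 proves it optimal, and Section 5 lists what remains open.

## 2 Background and Related Work

A population is a distribution $\mu$ on $X\times[0,1]$, where $X$ is an arbitrary finite set. A dataset $D$ consists of $n$ records $(x_i,y_i)$. We fix a collection $C$ of $k\ge2$ subsets of $X$, called groups, and write $C(x)$ for the groups containing $x$.

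### 2.1 Privacy

**Definition 1.** *Differential privacy* [9]. An algorithm $\mathcal M$ is $(\epsilon,\delta)$-DP if $\Pr[\mathcal M(D)\in E]\le e^\epsilon\Pr[\mathcal M(D')\in E]+\delta$ for all events $E$ and all $D,D'$ that differ by replacing one record. It is *label private* if this is required only when a label is replaced.

Throughout, $n\ge4$, $0<\epsilon\le1$, $0\le\delta\le n^{-2}$, and $\ell=\ln(1/\delta)$, with $\ell=\infty$ when $\delta=0$.

Our size checker computes a core of the hypergraph whose vertices are groups and whose edges are individuals. The closest earlier result is that of Dhulipala, Li and Liu [6], who compute cores of *graphs* with additive error $O(\log k/\epsilon)$ by peeling against noisy thresholds. Their noise scales with the number of vertices in an edge, so in our setting their method gives $O(k\log k/\epsilon)$.

Individual privacy accounting [4, 14, 18] avoids this dependence at the price of a factor $\ell$. Applied to peeling, it leads to error $O(\ell\log k/\epsilon)$. The factor $\ell$ is known to be real for particular mechanisms [4, 19]. However, Ghazi et al. [13] removed it, and achieved $\delta=0$, by modifying the mechanisms for set cover, submodular maximization and shifting heavy hitters. We improve both of these bounds for peeling and show that no mechanism does better.

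### 2.2 Fairness

**Definition 2.** *Selective multicalibration.* A selective predictor consists of a served set $R\subseteq X$ and a function $p:R\to[0,1]$. It is $\alpha$-multicalibrated if every $S\in C$ with $\mu(S\cap R)>0$ satisfies

$$\mathrm{err}(S):=\sum_v\Big|\,\mathbb E\big[(y-v)\mathbf 1\{p(x)=v\}\ \big|\ x\in S\cap R\big]\Big|\le\alpha .$$

The error is conditional on $S\cap R$, however small that set is. In contrast, the optimal non-private sample bounds [5, 21] weight each group's error by its mass, which leaves groups of mass below $\alpha$ unconstrained.

Serving nobody satisfies Definition 2, so we need a benchmark for coverage. For $A\subseteq C$, let $R_A=\{x:C(x)\subseteq A\}$.

**Definition 3.** *Core.* A subcollection $A$ is $\gamma$-supported if $\mu(S\cap R_A)\ge\gamma$ for all $S\in A$. Unions of $\gamma$-supported subcollections are $\gamma$-supported, so there is a largest one, $A^*$. We write $\mathrm{core}_\gamma=R_{A^*}$.

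Equivalently, the core is the largest set that every group either misses or meets in mass at least $\gamma$. If all groups have mass at least $\gamma$, the core is all of $X$.

**Definition 4.** *Threshold.* An algorithm has threshold $M$ if, for every $\mu$, on input $D\sim\mu^n$, with probability at least $0.9$ its output is $\alpha$-multicalibrated and satisfies $R\supseteq\mathrm{core}_{M/n}$.

### 2.3 Privacy $\cap$ Fairness

Abstention can magnify disparities between groups [17]. It has been combined with calibration [10], with multigroup fairness [3], and with private training [22]. These works do not address the group size at which private abstention becomes possible. The minimum group size stated in [11], $O(\ln k/(\alpha^2\epsilon))$, concerns the weaker requirement that exempts small groups. We know of no earlier bounds for the threshold of Definition 4.

## 3 Our Approach

Define

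$$\Phi(k,\ell)=\min\left\{k,\ \frac{\ell\ln k}{\ln(2+\ell/\ln k)}\right\},\qquad \Phi(k,\infty)=k,\qquad \kappa=\min\{k,\epsilon n\}.$$

**Theorem 1.** *Fix $\alpha\in(0,1/2)$ and $c\ge1$. Let $k$ be sufficiently large, with $k^{1/c}\le\epsilon n\le n\le k^c$. In the worst case over collections of $k$ groups, the best threshold of an $(\epsilon,\delta)$-DP algorithm is $\Theta(\Phi(\kappa,\ell)/\epsilon)$. The implied constants depend only on $\alpha$ and $c$.*

Theorem 1 follows from Theorems 3 and 4, neither of which needs $k$ and $n$ to be polynomially related. The upper bound uses Algorithm 1, which post-processes an arbitrary fixed classifier $p_0:X\to[0,1]$.

**Algorithm 1 — Selective post-processing**

```
postprocess(C, p0, D):
    split D into halves D1, D2
    A := size_check(C, features of D1)      (Section 3.1)
    p := calibrate(C, p0, R_A, D2)          (Section 3.2)
    return (R_A, p)
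```

### 3.1 The Size Checker

Let $d_A(S)$ be the number of records whose features lie in $S\cap R_A$. This count is nondecreasing in $A$.

**Theorem 2.** *For every $m\ge1$ there is an $(\epsilon,\delta)$-DP algorithm, running in expected polynomial time, whose output $A\subseteq C$ satisfies the following on every dataset with probability at least $0.99$:*

1. *$d_A(S)\ge m$ for every $S\in A$;*
2. *$A$ contains every $B\subseteq C$ such that $d_B(S)\ge m+\Delta$ for all $S\in B$.*

*Here*

$$\Delta=O\left(\frac1\epsilon\min\left\{k,\ \frac{\ell\ln k}{\ln(2+\ell/\ln n)}\right\}\right).$$

Given cutoffs $T=(T_S)_{S\in C}$, let $\mathrm{peel}(D,T)$ be the largest $A$ with $d_A(S)\ge T_S$ for all $S\in A$. It is found by starting from $C$ and repeatedly deleting any group that violates its cutoff. We have $\mathrm{peel}(D,T)=A$ exactly when both of the following hold:

$$T_S\le d_A(S)\quad\text{for all }S\in A, \tag{1}$$

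$$\text{every }B\supsetneq A\text{ has some }S\in B\setminus A\text{ with }T_S>d_B(S). \tag{2}$$

If all cutoffs lie in $[m,m+\Delta]$, both conclusions of Theorem 2 follow. It remains to randomize the cutoffs privately.

For $\delta>0$ we use Algorithm 2, with the parameters in Figure 1. Roughly, a served individual $i$ multiplies the probability of $A$ by $e^{\lambda H_i}$, where $H_i$ measures the risk that $i$ ran of being refused. The usual accounting allows for $H_i\approx\ell$, although typically every $H_i$ is at most $\ln 2n$. A rejection step lets us set the noise according to the typical value. This step is in the spirit of propose-test-release [8], local deletion privacy [12] and soft outlier filtering [24].

**Algorithm 2 — Size checker for $\delta>0$**

```
size_check(C, D):
    repeat:
        draw independent cutoffs with Pr[T_S ≤ d] = exp(−h(d))
        A := peel(D, T)
        for each i with x_i in R_A:
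            H_i := sum of h(d_A(S)) over S in C(x_i)
            u_i := ln(H_i / H*) / λ            (−∞ if H_i = 0)
            w_i := 2 − u_i / r, clipped to [0, 1]
        for each S in A:
            w(S) := sum of w_i over i with x_i in S ∩ R_A
        J := min over integers j ≥ 0 of (j + #{i : x_i in R_A, u_i > j})
        V := sum of h(d_A(S)) over S in A
        W := sum of h(w(S)) over S in A
        with probability exp(−ηJ − W + V):
            return A
```

| variable | value |
|---|---|
| $\eta$ | $\epsilon/8$ |
| $r$ | $\lceil\ln(16/\delta)/\eta\rceil$ |
| $H^*$ | $\ln 2n$ |
| $\lambda$ | $\ln(1+\eta r/H^*)/(8r)$ |
| $\Lambda$ | $\ln(1000k)$ |
| $h(d)$ | $\Lambda e^{-\lambda(d-m)}$ |

Figure 1: Parameters of the size checker.

Since $h$ is decreasing and $w(S)\le d_A(S)$, we have $W\ge V$. So the acceptance probability is at most $e^{-\eta J}\le1$.

Let $G_D(A)$ be the probability of (2). Conditions (1) and (2) involve disjoint sets of cutoffs, so $\Pr[\mathrm{peel}(D,T)=A]=e^{-V}G_D(A)$.

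**Lemma 1.** *Let $D'$ be $D$ with one more point $z$. If $z\in R_A$, then $G_{D'}(A)=G_D(A)$. Otherwise $e^{-\lambda}G_D(A)\le G_{D'}(A)\le G_D(A)$.*

*Proof.* If $z\in R_A$, then $z$ belongs to no group outside $A$, and (2) is unchanged.

Otherwise let $Z=C(z)\setminus A\neq\emptyset$. Let $E$ and $E'$ be the event (2) for $D$ and $D'$ respectively. Counts only increase, so $E'\subseteq E$. Below, $d$ denotes counts in $D$.

Fix the cutoffs outside $Z$. Let $B^*$ be the largest $B\supseteq A\cup Z$ with $T_S\le d_B(S)$ for all $S\in B\setminus(A\cup Z)$. Applying (2) to $B^*$ shows that on $E$, some $S\in Z$ has $T_S>d_{B^*}(S)$.

We claim that if $E$ holds and some $S\in Z$ has $T_S>d_{B^*}(S)+1$, then $E'$ holds. Suppose instead that $B$ violates (2) for $D'$.

- If $Z\not\subseteq B$, then $z\notin R_B$, so $B$ also violates (2) for $D$.
- If $Z\subseteq B$, then $B\subseteq B^*$, because groups outside $A\cup Z$ do not contain $z$. Hence $T_S\le d_B(S)+1\le d_{B^*}(S)+1$ for all $S\in Z$.

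Both cases are contradictions, which proves the claim.

Order $Z$, and partition $E$ according to the first $S\in Z$ with $T_S>d_{B^*}(S)$. Consider the part belonging to $S$, and fix all cutoffs except $T_S$. Since $E$ is increasing in $T_S$, this part is, up to an endpoint, $\{T_S>u\}$ for some $u\in[d_{B^*}(S),\infty]$. By the claim, its subset $\{T_S>u+1\}$ lies in $E'$. Concavity of $1-e^{-x}$ gives

$$\Pr[T_S>u+1]=1-e^{-e^{-\lambda}h(u)}\ge e^{-\lambda}\Pr[T_S>u].$$

Integrating over the other cutoffs and summing over the parts proves the lemma. □

**Lemma 2.** *On a dataset of size $n$, each round of Algorithm 2 accepts with probability at least $1/2$.*

*Proof.* Fix $i$ and the cutoffs outside $Z=C(x_i)$. Let $B^*$ be the largest $B\supseteq Z$ with $T_S\le d_B(S)$ for all $S\in B\setminus Z$.

If $x_i\in R_A$, then $Z\subseteq A\subseteq B^*$. So $T_S\le d_{B^*}(S)$ for all $S\in Z$, and hence $A=B^*$. The probability that all these inequalities hold is $\exp(-\sum_{S\in Z}h(d_{B^*}(S)))$, and when they hold the sum equals $H_i$. Therefore

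$$\Pr[x_i\in R_A\text{ and }H_i>H^*]\le e^{-H^*}=\frac1{2n}.$$

With probability at least $1/2$, every served $i$ thus has $u_i\le0$. In that case $J=0$ and $W=V$, so the round accepts. □

*Proof of Theorem 2.* We analyze Algorithm 2 and then give an $(\epsilon,0)$-DP alternative. The theorem uses whichever has the smaller $\Delta$.

*Privacy of Algorithm 2.* Put $b=\eta r/H^*$. The inequality $\ln(1+b)\le b/\sqrt{1+b}$ gives

$$\lambda\le\eta\qquad\text{and}\qquad2\lambda H^*e^{4\lambda r}\le\eta. \tag{3}$$

A single round returns $A$ with probability

$$Q_D(A)=G_D(A)\,e^{-\eta J-W}.$$

Let $D'$ be $D$ with one more point $z$, and mark quantities computed from $D'$ with a prime. If $z\notin R_A$, then $J'=J$ and $W'=W$. By Lemma 1, $Q_D(A)$ and $Q_{D'}(A)$ are then within a factor $e^\eta$.

Suppose $z\in R_A$. Each count rises by at most one, so $u_i-1\le u_i'\le u_i$ for every served $i$ of $D$. It follows that $|J-J'|\le1$. There are two cases.

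*Case 1: $J,J'\le r$.* At most $r$ individuals of $D$ have $u_i>r$, and all others have $w_i=w'_i=1$. Let $\theta_i=w_i'-w_i\ge0$, taking $w_z=0$. Each old weight rises by at most $1/r$, so $\sum_i\theta_i\le2$. If $\theta_i>0$, then $w'_i>0$, so $H_i'\le H^*e^{2\lambda r}$. Also, $w(S)\ge d_A(S)-r\ge d'_A(S)-r-1$.

The function $h$ is convex with derivative $-\lambda h$. Using (3),

$$0\le W-W'\le\lambda\sum_{S\in A}h(w(S))\sum_{i:\,x_i\in S\cap R_A}\theta_i\le\lambda e^{\lambda(r+1)}\sum_i\theta_iH_i'\le2\lambda H^*e^{4\lambda r}\le\eta .$$

Since $G_{D'}(A)=G_D(A)$, the two probabilities are within a factor $e^{2\eta}$.

*Case 2: $\max\{J,J'\}>r$.* Then $J,J'\ge r$, so on either dataset $A$ is accepted with probability at most $e^{-\eta r}\le\delta/16$. All such $A$ together have mass at most $\delta/16$ under each of $Q_D$ and $Q_{D'}$.

Replacing a record is a removal followed by an addition. So for neighboring $D,D''$ of size $n$ and every event $E$,

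$$Q_D(E)\le e^{4\eta}Q_{D''}(E)+3\delta/16 .$$

The output distribution is $Q_D/Z_D$, where the total mass $Z_D$ is at least $1/2$ by Lemma 2. The last inequality, with the datasets exchanged, gives $Z_{D''}/Z_D\le e^{4\eta}+6\delta/16$. Hence

$$\frac{Q_D(E)}{Z_D}\le e^{8\eta}\frac{Q_{D''}(E)}{Z_{D''}}+\frac{6e^{4\eta}+6}{16}\,\delta\le e^\epsilon\frac{Q_{D''}(E)}{Z_{D''}}+\delta .$$

*Accuracy of Algorithm 2.* Take $\Delta=2\Lambda/\lambda$. This has the stated order because $r=O(\ell/\epsilon)$ and $b\ge\max\{1,\ell/(2\ln n)\}$. We have $\Pr[T_S<m]=e^{-\Lambda}$ and $\Pr[T_S>m+\Delta]\le\Lambda e^{-2\Lambda}\le e^{-\Lambda}$. So some cutoff leaves $[m,m+\Delta]$ with probability at most $0.002$. Conditioning on acceptance at most doubles this.

*The pure alternative.* Take $\Delta=400k/\epsilon$ and $T=(m+\Delta/2)\mathbf 1+\xi$, where $\xi\in\mathbb R^C$ has density proportional to $e^{-\epsilon\|\xi\|_\infty/2}$, as in [15, 23]. Return $\mathrm{peel}(D,T)$.

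Fix $A$, and let $\Omega_D$ be the set of $T$ satisfying (1) and (2). If $z\in R_A$, then $\Omega_{D'}=\Omega_D+\mathbf 1_{C(z)}$. Otherwise $\Omega_D+\mathbf 1_{C\setminus A}\subseteq\Omega_{D'}\subseteq\Omega_D$. Either way, adding $z$ changes the probability of $A$ by a factor of at most $e^{\epsilon/2}$, so the algorithm is $(\epsilon,0)$-DP. Finally, $\mathbb E\|\xi\|_\infty=2k/\epsilon$, so Markov's inequality gives accuracy. □

Fishman et al. raise the possibility that size checks overfit the features. Privacy rules this out for our checker, by the monitor argument of [1].

**Lemma 3.** *Let $m\ge\max\{200,4\ln(100k)\}$, and run the algorithm of Theorem 2 on $D\sim\mu^n$. With probability at least $0.95$, its output $A$ is $m/(6n)$-supported and $R_A\supseteq\mathrm{core}_{2(m+\Delta)/n}$.*

*Proof.* Let $\beta$ be the probability that $A$ is not $m/(6n)$-supported. In that event, let $U=S\cap R_A$ for the first offending group $S$. Otherwise let $U=\emptyset$. By Theorem 2, the expected number of sample points in $U$ is at least $m(\beta-0.01)$.

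Replacing record $i$ by a fresh draw makes $U$ independent of $x_i$. So privacy gives $\Pr[x_i\in U]\le e\beta m/(6n)+\delta$. Thus $m(\beta-0.01)\le\beta m/2+n\delta$, and $\beta\le0.03$.

The subcollection $A^*$ defining the core does not depend on $D$. For $S\in A^*$, the count $d_{A^*}(S)$ is binomial with mean at least $2(m+\Delta)$. By a Chernoff bound, all these counts are at least $m+\Delta$, except with probability $ke^{-m/4}\le0.01$. Theorem 2 then gives $A\supseteq A^*$, except with probability $0.01$. □

### 3.2 Calibrating the Served Population

Every group that is still served is now large. To calibrate these groups, we apply the exponential mechanism [20] to lists of updates. This auxiliary step rests on two known ideas: penalized loss minimization yields multicalibration [2], and privacy yields generalization [7].

Let $K=\lceil6/\alpha\rceil$, and round $p_0$ to the nearest point of the grid $\{0,1/K,\dots,1\}$. A *patch* chooses a group $S$ and does one of two things on $S$:

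- A *shift* moves each grid value $v$ by $\sigma(v)/K$, where $\sigma(v)\in\{-1,0,1\}$, clipping to $[0,1]$.
- A *reset* restores the rounded $p_0$.

There are $P=k(3^{K+1}+1)$ patches. Put $\zeta=\min\{\epsilon,1/K\}$ and $m_0=3K^2\ln(200P)/\zeta$.

**Lemma 4.** *For each fixed $R$ there is an $(\epsilon,0)$-DP algorithm whose output $p$, on $D\sim\mu^n$, satisfies the following with probability at least $0.98$. For every $S\in C$ with $\mu(S\cap R)\ge m_0/n$,*

$$\mathrm{err}(S)\le\alpha\qquad\text{and}\qquad\mathbb E\big[(y-p(x))^2-(y-p_0(x))^2\ \big|\ x\in S\cap R\big]\le\alpha .$$

*Proof.* For a finite list $\omega$ of patches, let $p_\omega$ be the result of applying them in order to the rounded $p_0$. Let $\mathcal L(\omega)=\sum_{i:\,x_i\in R}(y_i-p_\omega(x_i))^2$. Sample $\omega$ with probability proportional to $(2P)^{-|\omega|}e^{-\zeta\mathcal L(\omega)/2}$, and output $p_\omega$. The weights are summable and $\mathcal L$ has sensitivity one, so $\omega$ is $(\zeta,0)$-DP.

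Suppose appending some patch $f$ to $\omega$ lowers $\mathcal L$ by more than $2\ln(200P)/\zeta$. Then $\Pr[\omega]\le\Pr[\omega f]/100$. Distinct lists have distinct one-patch extensions, so such $\omega$ have total probability at most $0.01$.

Now condition on $\omega$, and fix a patch on a group $S$. Let $g(x,y)$ be the decrease in one record's contribution to $\mathcal L$ when this patch is appended. It vanishes outside $S\cap R$. Also $|g|\le b$, where $b=2/K$ for a shift and $b=1$ for a reset. Write $q=\mu(S\cap R)$ and $\bar g=\mathbb E_\mu g$.

By Bayes' rule and privacy, the law of record $i$, given $\omega$ and the earlier records, has density in $[e^{-\zeta},e^\zeta]$ with respect to $\mu$. Under this law, $g$ has mean at least $\bar g-2\zeta bq$ and second moment at most $2b^2q$. Since $e^{-x}\le1-x+x^2$ for $|x|\le1$, the conditional expectation of $e^{-\zeta g/b}$ is at most $e^{-\zeta\bar g/b+4\zeta^2q}$.

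Multiply over $i$, then apply Markov's inequality and a union bound. With probability at least $0.99$, every patch satisfies

$$\sum_ig(x_i,y_i)\ge n\bar g-4\zeta bqn-\ln(100P)/\zeta .$$

When both good events hold and $nq\ge m_0$, we obtain

$$\bar g/q\le4b/K+1/K^2 .$$

Take the shift in which $\sigma(v)$ is the sign of the residual at level $v$ on $S\cap R$. No clipping occurs, and $\bar g/q\ge2\,\mathrm{err}(S)/K-1/K^2$. So $\mathrm{err}(S)\le5/K$. For the reset we get $\bar g/q\le5/K$, and rounding $p_0$ costs at most another $1/K$. □

**Theorem 3.** *For every $C$, $p_0$ and $\alpha\in(0,1)$, Algorithm 1 is $(\epsilon,\delta)$-DP and has threshold*

$$O\left(\frac{\ln k+1/\alpha}{\alpha^2\min\{\epsilon,\alpha\}}+\frac1\epsilon\min\left\{k,\ \frac{\ell\ln k}{\ln(2+\ell/\ln n)}\right\}\right).$$

*On the same event, its mean squared error on the served part of each group exceeds that of $p_0$ by at most $\alpha$. If only $(\epsilon,0)$ label privacy is required, the second term can be replaced by $\ln k\ln n$.*

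*Proof.* Apply Lemma 3 with $m=6m_0$ to one half of the data, and Lemma 4 with $R=R_A$ to the other. Groups outside $A$ miss $R_A$, and groups in $A$ meet the hypothesis of Lemma 4. The failure probability is at most $0.07$. Each record is read by only one stage, which gives privacy.

The size checker reads no labels. So for label privacy we may run it with parameters $(1,n^{-2})$, whatever $\epsilon$ is. □

## 4 Evaluation

We evaluate Algorithm 1 by comparing it with every other private algorithm. We then justify the core as the benchmark.

### 4.1 A Matching Lower Bound

Let $X$ consist of all subsets of $[k]$, and let group $a\in[k]$ be $\{x:a\in x\}$. The lower bound holds even if part of the core may be refused. When $k\ge\epsilon n$, that part is a tenth of the whole population.

**Theorem 4.** *Let $\alpha<1/2$, and let $\kappa$ exceed an absolute constant. For some $M=\Omega(\Phi(\kappa,\ell)/\epsilon)$, no $(\epsilon,\delta)$-DP algorithm guarantees, for every $\mu$ and with probability $0.9$, an $\alpha$-multicalibrated output with $\mu(\mathrm{core}_{M/n}\setminus R)\le\kappa/(10\epsilon n)$.*

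A single packing argument, in the style of [15], gives only $\Omega(\min\{\kappa,\ell\}/\epsilon)$. We stack several such arguments inside one population so that their bounds add.

**Lemma 5.** *Suppose $\mu$ and $\mu'$ are within total variation distance $s/(6\epsilon n)$. Then for every $(\epsilon,\delta)$-DP algorithm and every event $E$ about its output,*

$$\Pr_\mu[E]\le e^s\big(\Pr_{\mu'}[E]+n\delta\big)+2^{-s}.$$

*Proof.* Couple the samples so that the number of differing records is binomial with mean at most $s/(6\epsilon)$. This number exceeds $s/\epsilon$ with probability at most $(e/6)^{s/\epsilon}\le2^{-s}$. Otherwise, apply Definition 1 at most $\min\{s/\epsilon,n\}$ times. □

*Proof of Theorem 4.* Suppose such an algorithm exists, and give it the classifier $p_0\equiv1/2$. By permuting $[k]$ uniformly at random before running it and undoing the permutation afterwards, we may assume that it treats the groups symmetrically.

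*The forest.* We use complete $L$-ary trees whose leaves are distinct groups. There are $N$ trees of each height $0,\dots,t-1$, and $t$ *tall* trees of height $t$. We need parameters $N,L,t,s$ such that

$$\binom{N+L}{L}\ge e^{2s},\qquad s\le\ell/4,\qquad tN2^{-s}\le10^{-3}, \tag{4}$$

and such that the forest has at most $\kappa/2$ leaves and at most $\kappa/s$ internal nodes. For large $\kappa$, the following choices work.

- If $\ell\le\kappa^{1/10}$, take $N=\lfloor\kappa^{1/4}\rfloor$, $L=\lfloor\ell/\ln N\rfloor$, $t=\lfloor\ln N/\ln L\rfloor$ and $s=(L\ln N)/4$. Since $\ell\ge2\ln n\ge8\ln N$, we have $8\le L\le\sqrt N$. So $\binom{N+L}L\ge N^{L/2}=e^{2s}$ and $2^{-s}\le N^{-4/3}$. Each tree has at most $N$ leaves, so the forest has $O(\sqrt\kappa\ln\kappa)$ nodes.
- If $\ell>\kappa^{1/10}$, take $t=1$, $N=\lfloor\kappa/4\rfloor$, $L=\lfloor\min\{\ell,N\}\rfloor$ and $s=L/4$. Then $\binom{N+L}L\ge2^L$, and there is one internal node.

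In both cases $ts=\Omega(\Phi(\kappa,\ell))$. We set $M=ts/(6\epsilon)$.

*The population.* Let $\kappa'=\lfloor\kappa/4\rfloor$. Among the remaining groups, choose $\kappa'$ *targets* and $\kappa'$ *decoys*. All labels under $\mu$ are zero, and its atoms are as follows.

- Each internal node contributes an atom of mass $s/(6\epsilon n)$, namely the set of leaves below it. For the root of a tall tree, this set also includes all targets and decoys.
- Each target $a$ contributes the atom $\{a\}$, with mass $1/(\epsilon n)$.
- These masses total less than one, and the rest goes to the atom $\emptyset$.

The leaves of the tall trees, together with the targets and decoys, are $(M/n)$-supported. Indeed, each of these leaves has $t$ ancestors, and each target or decoy belongs to $t$ root atoms. Thus every target atom is in the core. With probability at least $0.9$, at most $\kappa/10$ of them are refused, so at least $\kappa'/2$ are served.

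*Visible groups need served atoms.* Call a group *visible* if it meets $R$. We claim that with probability at least $0.8$,

$$\text{every visible group contains a served atom of }\mu. \tag{5}$$

For $b\in\{0,1\}$, let $\mu_b=(1-\theta)\mu+\theta\nu_b$, where $\nu_b$ is uniform on $X$ with label $b$. Suppose a group $S$ violates (5). Under $\mu_b$, the set $S\cap R$ then has positive mass, uniformly distributed features and constant label $b$. Calibration requires the average of $p$ on this set to be within $\alpha<1/2$ of $b$, which cannot hold for both values of $b$.

The output distributions under $\mu$ and $\mu_b$ are within total variation distance $n\theta$. So (5) fails under $\mu$ with probability at most $0.2+2n\theta$. Letting $\theta\to0$ proves the claim.

*No tree is alive.* Call a tree *alive* if all its leaves are visible. For a tree $\tau$ of the forest with height $j\ge1$, let $E_\tau$ be the event that $\tau$ is alive but none of the $N$ trees of height $j-1$ is.

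Obtain $\mu'$ from $\mu$ by moving the mass of the root atom of $\tau$ to $\emptyset$. Under $\mu'$, the $L$ subtrees below that root and the $N$ trees of height $j-1$ are interchangeable. The event $E_\tau$ specifies exactly which $L$ of these $N+L$ trees are alive. By symmetry, $\Pr_{\mu'}[E_\tau]\le1/\binom{N+L}L$.

Since $n\delta\le\sqrt\delta\le e^{-2s}$, Lemma 5 and (4) give $\Pr_\mu[E_\tau]\le3\cdot2^{-s}$. There are at most $2tN$ trees, so with probability at least $0.99$ no $E_\tau$ occurs.

Suppose this holds along with (5). A tree of height zero is a group with no atoms, so it is not alive. By induction on the height, no tree of the forest is alive. In particular, no root atom of a tall tree is served. These are the only atoms in the decoys, so by (5) no decoy is visible.

*Few targets are served.* For a target $a$, let $E_a$ be the event that $a$ is visible and no decoy is. Moving the mass of $\{a\}$ to $\emptyset$ makes $a$ interchangeable with the decoys, and $E_a$ then has probability at most $1/(\kappa'+1)$. Lemma 5, with $10$ in place of $s$, gives

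$$\Pr_\mu[E_a]\le e^{10}(1/\kappa'+1/n)+2^{-10}\le0.002 .$$

By Markov's inequality, with probability at least $0.99$, fewer than $\kappa'/2$ of these events occur.

The four failure probabilities above sum to less than one. Outside them, at least $\kappa'/2$ targets are visible, no decoy is visible, and fewer than $\kappa'/2$ of the events $E_a$ occur. This is a contradiction. □

*Proof of Theorem 1.* Theorem 4 gives the lower bound. For the upper bound, use the better of Theorem 3 and the trivial algorithm that serves only $R_\emptyset$, which has threshold $2n$. The bounds agree because $\ln k$, $\ln n$ and $\ln\kappa$ are within constant factors of one another. □

Theorem 3 uses the size checker as a black box. So in the regime of Theorem 1, the error $\Delta$ in Theorem 2 is also optimal whenever it is at most $n$. Figure 2 lists some special cases.

| Protected | $\delta$ | Threshold |
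|---|---|---|
| Labels only | $0$ | $O(\log k/\epsilon+\log^2k)$ |
| Whole records | $n^{-2}$ | $\Theta(\log^2k/\epsilon)$ |
| Whole records | $e^{-\ln^2k}$ | $\Theta(\log^3k/(\epsilon\log\log k))$ |
| Whole records | $e^{-\sqrt k}$ | $\Theta(\sqrt k/\epsilon)$ |
| Whole records | $0$ | $\Theta(k/\epsilon)$ |

Figure 2: Thresholds for constant $\alpha<1/2$ and $k\le\epsilon n\le n\le k^c$.

### 4.2 The Core as a Benchmark

For small $\epsilon$, no algorithm can promise to serve more than a core, whatever the distribution of features.

**Theorem 5.** *Let $\alpha<1/2$, $n\ge60$ and $\epsilon\le1/\log_2(20k)$. Consider an $(\epsilon,\delta)$ label private algorithm whose output is $\alpha$-multicalibrated with probability at least $0.9$ for every population. For every distribution of features, there is a labeling under which, with probability at least $1/2$, the algorithm serves zero mass outside $\mathrm{core}_{1/(6\epsilon n)}$.*

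*Proof.* Peel the population. This orders the groups outside $A^*$ as $S_1,S_2,\dots$ so that each piece $U_j=S_j\setminus\bigcup_{i<j}S_i$ has mass below $1/(6\epsilon n)$. The pieces partition the complement of the core. Label each $U_j$ with an independent fair bit $b_j$, and label the core with zero.

Let $j^*$ be the first index with $\mu(U_j\cap R)>0$, if there is one. Let $\hat b$ be the mean prediction on $U_{j^*}\cap R$, rounded to a bit. Up to a null set, $S_{j^*}\cap R=U_{j^*}\cap R$. So the probability that $j^*$ exists and $\hat b\ne b_{j^*}$ is at most $0.1$.

By the tail bound in Lemma 5, every piece contains $n_j\le1/\epsilon$ sample points, except with probability $k2^{-1/\epsilon}\le0.05$. Given such features, flipping $b_j$ changes $n_j$ labels, so

$$\Pr[j^*=j,\ \hat b=b_j]\le e\Pr[j^*=j,\ \hat b\ne b_j]+en_j\delta .$$

Summing over $j$, the index $j^*$ exists with probability at most $0.1(1+e)+en\delta+0.05<1/2$. This bound holds on average over the labeling, so it holds for some labeling. □

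## 5 Conclusion

A private post-processor can drop the exemption for small groups by abstaining, and we have determined the resulting threshold up to constant factors. The cost comes from the size check. It grows as $\delta$ shrinks, reaching $\Theta(k/\epsilon)$ under pure privacy, whereas protecting only labels keeps it polylogarithmic in $k$.

Our bounds match for constant $\alpha$ and polynomially related $k$, $n$ and $\epsilon n$. We have not optimized the dependence on $\alpha$. The size checker is efficient, but we do not know how to sample efficiently in Lemma 4, and a polynomial-time calibration stage with the same guarantee remains open. We also do not know whether the $\ln k\ln n$ term under label privacy, which serves only to prevent overfitting to the features, is necessary.
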